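# Uncertainty Quantification in Non-Convex Neural Networks Through a Randomly Anchored, Warm-Started Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping a neural network is cheaper when each resample is fitted from the previous solution. It has been argued that such warm starts are valid only for convex models. We prove that convexity is unnecessary. Consider a network of fixed size, such as a deep ReLU CNN on bounded inputs, with weight decay toward an anchor drawn once from any density. Suppose that the first fit converges to a local minimizer of the penalized population risk and matches its training objective up to $O_P(1/n)$. Suppose that each refit takes small steps, raises its objective by at most $O_P(1/n)$, and stops at an approximately stationary point. Then, for every data distribution, any fixed number of warm-started replicates behave asymptotically like independent exact refits. The percentile interval for the prediction of that minimizer has asymptotically exact coverage whenever the limiting variance is positive. We assume no differentiability, identifiability or Hessian condition, and the refits need not reach minima. The result holds for all losses that are uniformly differences of convex functions. In that class the allowance $O_P(1/n)$ is sharp, however small the positive gradient tolerance.

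## 1 Introduction

Predictions of convolutional neural networks (CNN) inform decisions in medicine and other fields where the user must know how much a prediction depends on the training sample. The bootstrap is a natural tool for this form of uncertainty quantification (UQ). Its drawback is that the network must be trained again on every resample.

Bootstrap methods for networks go back to Paass (1993) and Tibshirani (1996). Du, Barut and Jin (2021) reduce their cost by starting each refit at the preceding solution. They prove consistency for the convexified networks of Zhang, Liang and Wainwright (2017) with a smoothed penalty. They also argue that warm starts would invalidate the bootstrap for an ordinary CNN, because each replicate would inherit information from earlier resamples. For deep networks they therefore freeze the features and bootstrap a convex model on top.

Three difficulties arise when all layers are refitted. First, minima of ReLU objectives can lie on kinks (Laurent and von Brecht 2018). After averaging over an arbitrary distribution, the kinks need not form any finite pattern. Second, an optimizer can certify only approximate stationarity, and a point that passes this test may be far from optimal on the statistical scale. Third, the point at which it stops depends on the history of the chain.

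We address these difficulties with one change to training: weight decay shrinks toward a random point, which may be arbitrarily close to the origin. We make three contributions.

- **Validity.** Given an accurate first fit and refits by descent, the warm-started bootstrap is consistent for non-convex, non-smooth networks of fixed size, under every distribution of bounded data. Earlier resamples affect a prediction by only $o_P(n^{-1/2})$ (Theorems 1 and 2).
- **Computation.** A known first-order method produces valid refits in $O_P(n^{3/2}\log^4 n)$ evaluations of the objective and its gradient (Corollary 1).
- **Sharpness.** For a general difference of convex functions, an allowance of $\omega_n/n$ in the descent condition can destroy coverage, for any $\omega_n\to\infty$ and any positive gradient tolerance (Theorem 3). Descent from a warm start thus supplies a guarantee that a small gradient cannot.

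Section 2 reviews earlier work. Sections 3 and 4 describe the model and the procedure. Section 5 gives the consistency results, Section 6 the counterexample, and Section 7 concludes. Proofs are in the Appendix.

## 2 Related Work

One line of work assumes a regular optimum. The bootstrap theory of Arcones and Giné (1992) for M-estimators, and of Franke and Neumann (2000) for networks, requires nondegenerate curvature of the population risk. So do the $k$-step bootstrap (Andrews 2002), the resampled Newton chain of Forneron and Ng (2020), and the online bootstrap for non-convex objectives of Zhong, Kuffner and Lahiri (2023). Liao et al. (2025) and Meng and Li (2025) study inference with growing networks under regression models, which is a different regime from ours.

A second line treats non-smooth problems. Qi et al. (2019) analyze strong notions of stationarity in non-convex empirical risk minimization. Wang, Díaz and Jiang (2026) show that a benign non-smooth population landscape need not transfer to the sample. The closest result is that of Davis, Drusvyatskiy and Jiang (2024). They prove asymptotic normality when the sampled part of the problem is smooth and the population solution depends smoothly on linear perturbations. The latter condition is generic for semialgebraic problems (Drusvyatskiy, Ioffe and Lewis 2016). In our setting the sampled losses have kinks, and their expectation is generally not semialgebraic.

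Several of our tools are known. Pearce, Leibfried and Brintrup (2020) use random anchors, with a new anchor for each ensemble member. Areces, Duchi and Sommers (2026) use random tilts to find stationary points of convex problems. Our Lemma 3 adapts the cap covering of Ewald, Larman and Rogers (1970), which Fu, Pokorný and Rataj (2017) used to bound the size of the subdifferential graph of a difference of convex functions. Tangential differentiation of Lipschitz functions is due to Ambrosio and Dal Maso (1990). The new step is Proposition 1, a linear expansion for all nearly stationary points in a small sublevel set.

## 3 Anchored Neural Networks

Let $\theta\in\mathbb R^p$ collect all weights, with $p$ fixed. An observation $z$ consists of an input and its label, and its loss is $\ell(\theta,z)$. We write $Qf=\int f\,dQ$, $\mathbb B_R$ for the closed ball of radius $R$ about zero, and $|E|$ for the Lebesgue measure of a set $E$.

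**Assumption 1.** For each $R$, we have $\ell(\theta,z)=g_z(\theta)-h_z(\theta)$ on $\mathbb B_R$. Here $g_z,h_z$ are convex and Lipschitz on $\mathbb R^p$ and jointly measurable in $(\theta,z)$. Their Lipschitz constants and values at zero are bounded uniformly in $z$.

The following is a uniform version of the composition theorem of Hartman (1959).

**Lemma 1.** *Suppose that $z$ ranges over a bounded Euclidean set, and that $\ell$ is computed from the coordinates of $(\theta,z)$ by finitely many operations $\mathbb R^k\to\mathbb R$, each convex or $C^2$. Then Assumption 1 holds.*

This covers convolution, ReLU, max pooling, residual connections, attention, stabilized layer normalization and cross-entropy, at any depth. It also covers an unsmoothed nuclear norm penalty.

Fix $\lambda>0$ and draw an *anchor* $A\in\mathbb R^p$ from any Lebesgue density. For a data distribution $P$, put
$$L(\theta)=P\ell(\theta,\cdot)+\tfrac\lambda2|\theta-A|^2 .$$
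Let $\theta^*$ be a local minimizer of $L$. It may depend on $A$ and on a random seed, and $(A,\theta^*)$ is independent of the sample and the resampling. The target is $m(\theta^*)$ for a fixed locally Lipschitz function $m$, such as a class probability at a test image.

## 4 Bootstrapping with Warm Starts

### 4.1 The Procedure

Let $P_0$ be the empirical distribution of $n$ independent observations from $P$. Let $P_1,\dots,P_B$ be those of $B$ conditionally independent resamples of size $n$. Define $L_b$ by replacing $P$ with $P_b$ in $L$. All fits use the same anchor.

> **Algorithm 1: Anchored warm-started bootstrap**
>
> **Input:** the sample, the function $m$, and integers $1\le i<j\le B$.
>
> 1. Draw $A$ and fit $\theta_0$ to $L_0$.
> 2. For $b=1,\dots,B$, draw a resample and descend on $L_b$ from $\theta_{b-1}$ to a point $\theta_b$.
> 3. Sort $m(\theta_1),\dots,m(\theta_B)$ as $m_{(1)}\le\dots\le m_{(B)}$.
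>
> **Output:** the interval $[m_{(i)},m_{(j)}]$.

### 4.2 Conditions on the Optimizer

Probabilities include the draw of the anchor unless we condition on it.

- **(C1) First fit.** $\theta_0\to\theta^*$ in probability, and $L_0(\theta_0)\le L_0(\theta^*)+O_P(1/n)$.
- **(C2) Descent.** For $b\ge1$, a finite sequence of iterates leads from $\theta_{b-1}$ to $\theta_b$. Its longest step is $o_P(1)$, and the maximum of $L_b$ over the iterates is at most $L_b(\theta_{b-1})+O_P(1/n)$.
- **(C3) Stopping.** For $b\ge0$, some convex combination of Clarke subgradients of $L_b$, taken within distance $o_P(1/n)$ of $\theta_b$, has norm $o_P(n^{-1/2})$.

Condition (C3) is approximate stationarity in the sense of Goldstein (1977). A single gradient of norm $o_P(n^{-1/2})$ at $\theta_b$ suffices. Subject to these conditions, the optimizer may use the whole history in any way.

## 5 Theoretical Results

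Our first theorem shows that, to first order, each replicate depends only on its own resample.

**Theorem 1.** *Let Assumption 1 hold, let $A$ have a density, and let $P$ be arbitrary. Fix $B$ and assume (C1)–(C3). There is a bounded function $\iota$ with $P\iota=0$ such that*
$$m(\theta_b)=m(\theta^*)+P_b\iota+o_P(n^{-1/2}),\qquad b=0,\dots,B .$$
*The function $\iota$ may depend on $(A,\theta^*)$, but not on $n$, $b$ or the optimizer.*

Taking $m$ to be a coordinate gives the expansion for the weights. Put $\sigma^2=P\iota^2$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following limits hold in probability on the event $\{\sigma>0\}$. For each $1\le b\le B$,*
$$\sup_t\Big|\Pr\big(m(\theta_b)-m(\theta_0)\le t\mid \text{sample},A,\theta^*\big)-\Pr\big(m(\theta_0)-m(\theta^*)\le t\mid A,\theta^*\big)\Big|\to0,$$
*and*
$$\Pr\big(m_{(i)}\le m(\theta^*)\le m_{(j)}\mid A,\theta^*\big)\to\frac{j-i}{B+1}.$$
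*On $\{\sigma=0\}$, the interval widened on each side by $c/\sqrt n$ has coverage tending to one, for any $c>0$.*

Valid refits can be computed with a routine of Davis et al. (2022, Algorithm 1 and Corollary 2.5), which builds on Zhang et al. (2020). It takes a $\Lambda$-Lipschitz function $f$, a point $\theta$ and tolerances $\delta,\tau$. It returns a convex combination $d$ of gradients taken within $\delta$ of $\theta$, such that
$$|d|\le\tau\qquad\text{or}\qquad f(\theta-\delta d/|d|)\le f(\theta)-\delta|d|/4 .$$
With probability at least $1-\gamma$ it uses at most $\lceil64\Lambda^2/\tau^2\rceil\lceil2\log(1/\gamma)\rceil$ iterations, each evaluating $f$ and its gradient. To refit, take the step $-\delta d/|d|$ and repeat until $|d|\le\tau$.

**Corollary 1.** *Let Assumption 1 hold with $\ell\ge0$, let $A$ have a density, and fix $B$. Then $L$ almost surely has a unique global minimizer $\theta^*$. Let $\theta_0$ minimize $L_0$. Refit as above with $\delta=1/(n\log n)$, $\tau=1/(\sqrt n\log n)$ and a Lipschitz bound, independent of $n$, for the region visited. Then Theorems 1 and 2 apply, and each refit uses $O_P(n^{3/2}\log^4n)$ evaluations of $L_b$ and its gradient.*

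The exponent does not depend on $p$, although the constants do. From a start whose objective gap is of order one, the same bound is larger by a factor $n$.

Some remarks on scope follow.

*The first fit.* Its accuracy is an assumption. Exact minimization, which Du, Barut and Jin also prescribe for their first fit, satisfies it. We do not prove that gradient descent from an arbitrary initialization does.

*The target.* As in their Theorem 1, the target is a prediction of the penalized population model, which may differ from the true class probability. Our limits are for fixed $p$, $\lambda$ and $P$. We claim neither a rate for the coverage error nor uniformity in $P$.

*The anchor.* It cannot be fixed arbitrarily. Take $\ell(\theta,z)=|\theta|-z\theta$, $\lambda=1$, $A=0$, and bounded nonconstant data with mean one. With probability tending to one, the minimizer is $(\bar Z-1)_+$, for which the bootstrap is inconsistent (Andrews 2000).

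*Transfer learning.* The anchor may be centered at independently pretrained weights. All layers can then be trained on the sample itself, with no need for the forgetting step proposed by Du, Barut and Jin.

## 6 Sharpness of the Descent Condition

One might hope that a strict enough stopping rule would make the order $1/n$ in (C2) irrelevant. Under Assumption 1 it does not.

**Theorem 3.** *Let $0<\omega_n\to\infty$ and $\tau_n>0$ be any sequences, and fix $B$. There are a loss on $\mathbb R^2$ satisfying Assumption 1, a distribution $P$, an anchor density and a linear $m$, with $\lambda=\sigma=1$, for which the following holds. Let $\theta^*$ and $\theta_0$ be global minimizers. There are refits with*
$$|\theta_b-\theta_{b-1}|=o_P(1),\qquad L_b(\theta_b)\le\min L_b+\omega_n/n,$$
*each having a Clarke subgradient of norm at most $\tau_n$, such that the coverage of $[m_{(1)},m_{(B)}]$ tends to zero along a subsequence of sample sizes.*

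The loss has shallow dents at infinitely many scales. We do not claim that a finite network computes it.

## 7 Conclusion

With a random anchor and one accurate fit, warm-started descent gives a consistent bootstrap for non-convex networks of fixed size, whatever the distribution of the bounded data. For differences of convex functions, the order $1/n$ in the descent condition is sharp. Growing network size and an efficient guarantee for the first fit remain open.

## Appendix

Appendices B–D are deterministic. They replace the population risk by a convex function that touches it from below, and study that function at a typical linear tilt. Appendix E adds the sampling noise.

### A Proof of Lemma 1

Fix $R$ and use induction over the operations. The inputs of an operation stay in a bounded cube. On that cube the operation is a difference of two globally Lipschitz convex functions: add a quadratic if it is $C^2$, and extend by supporting affine functions.

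It therefore suffices to treat a convex $M$-Lipschitz function $\chi$ with inputs $u_i=g_i-h_i$. The function $\chi(u)+M\sum_i(g_i+h_i)$ is a supremum of functions
$$\text{const}+\sum_i\big[(M+c_i)g_i+(M-c_i)h_i\big],\qquad |c_i|\le M,$$
so it is convex. This gives the decomposition, with bounds uniform in $z$. ∎

### B A Convex Minorant

Let $g,h$ be finite convex functions on $\mathbb R^p$, and put $F=g-h$ and $G=g+h+\frac12|\cdot|^2$. Fix a closed ball $U$ and numbers $R,s>0$. Let $K_0$ be the supremum of the affine functions with slope in $\mathbb B_R$ that lie below $F-sG$ on $U$. Define
$$K=K_0+sG,\qquad \varphi(w)=\sup_\theta\{w\cdot\theta-K(\theta)\},\qquad D(\theta,w)=K(\theta)+\varphi(w)-w\cdot\theta .$$
Then $K\le F$ on $U$, $K$ is $s$-strongly convex, and $\nabla\varphi$ is $1/s$-Lipschitz. The function $D$ is convex in each argument, and $D(\theta,w)\ge\frac s2|\theta-\nabla\varphi(w)|^2$. Put
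$$E=\{\theta\in U:K(\theta)=F(\theta)\},\qquad V=\partial K(E)=\{v:\nabla\varphi(v)\in E\}.$$
For $v\in V$, $\theta^*=\nabla\varphi(v)$ and $\theta\in U$,
$$F(\theta)-F(\theta^*)-v\cdot(\theta-\theta^*)\ \ge\ D(\theta,v)\ \ge\ \tfrac s2|\theta-\theta^*|^2. \tag{1}$$

**Lemma 2.** $|\mathbb B_R\setminus V|\to0$ *as* $s\to0$.

*Proof.* For $w\in\mathbb B_R$, a minimizer of $F(\theta)-sG(\theta)-w\cdot\theta$ on $U$ belongs to $E$, and $w$ is a subgradient of $K_0$ there. Thus $\partial K_0(E)\supset\mathbb B_R$.

For convex $f_1,f_2$ and a Borel set $E$, we have $|\partial(f_1+f_2)(E)|\ge|\partial f_1(E)|+|\partial f_2(E)|$. This is superadditivity of the Monge–Ampère measure (Figalli 2017, Chapter 2). It gives $|V|\ge|\mathbb B_R|$. Also $V\subset\mathbb B_{R+sC}$, where $C$ bounds $\partial G$ on $U$. Hence $|\mathbb B_R\setminus V|\le|\mathbb B_{R+sC}\setminus\mathbb B_R|$. ∎

### C Two Properties of Typical Tilts

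Fix $s$ from now on. For $t>0$ define the Macbeath region
$$M_t(w)=\{u:\varphi(w+u)+\varphi(w-u)-2\varphi(w)\le t\}.$$
It is a compact symmetric convex set containing $\mathbb B_{\sqrt{st}}$. By convexity, $M_{ct}(w)\subset cM_t(w)$ for $c\ge1$.

**Lemma 3.** *For $k\ge1$ and $\kappa>0$ there is a constant $C$ with the following property. For each $t\in(0,k]$, all $v\in\mathbb B_R$ outside a Borel set of measure at most $\kappa$ satisfy, for all $\theta$ and $w$,*
$$D(\theta,v)\le t,\quad D(\theta,w)\le t\quad\Longrightarrow\quad w-v\in CM_t(v).$$

*Proof.* The relevant $\theta$ lie in a bounded set $\Theta$ independent of $t$. The convex bodies $Q_t(\theta)=\{w:D(\theta,w)\le t\}$, $\theta\in\Theta$, lie in a ball independent of $t$, and each contains a ball of radius $\sqrt{st}$.

We use the classical fact that a convex body $Q$ with centroid $q$ satisfies $Q-Q\subset(p+1)(Q-q)$. Call $q+\frac12(Q-q)$ the core of $Q$. Choose a maximal family $\theta_i\in\Theta$ for which the cores of $Q_t(\theta_i)$ are disjoint. This family is finite. Put $c=4p+6$ and $Q_i=Q_{ct}(\theta_i)$. Since $|Q_i|\le c^p|Q_t(\theta_i)|$, the sum $\sum_i|Q_i|$ is bounded independently of $t$.

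Every $Q_t(\theta)$ lies in some $Q_i$. Indeed, its core contains a point $u$ of some $Q_t(\theta_i)$. For $w\in Q_t(\theta)$, the point $u-(w-u)/(2p+2)$ also lies in $Q_t(\theta)$. The affine function $D(\theta_i,\cdot)-D(\theta,\cdot)$ is at least $-t$ at that point and at most $t$ at $u$. It is therefore at most $(4p+5)t$ at $w$, so $w\in Q_i$.

Shrink $Q_i$ about its centroid by the factor $1-\rho$ to obtain $Q_i'$. The set $\bigcup_i(Q_i\setminus Q_i')$ has measure at most $\kappa$ for some $\rho>0$ independent of $t$. Suppose that $v$ is outside it and $v,w\in Q_t(\theta)\subset Q_i$. Then $v\pm\rho(w-v)/(p+1)\in Q_i$. Since $\varphi$ and $D(\theta_i,\cdot)$ have the same second differences, $\rho(w-v)/(p+1)\in M_{2ct}(v)\subset2cM_t(v)$. ∎

Next define
$$N_{k,t}(v)=\{w:\ w-v\in kM_t(v),\ \ k^{-1}M_t(v)\subset M_t(w)\subset kM_t(v)\}.$$

**Lemma 4.** *For every Borel set $Z$,*
$$\int\frac{|Z\cap N_{k,t}(v)|}{|M_t(v)|}\,dv\le k^{3p}|Z|.$$

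*Proof.* If $w\in N_{k,t}(v)$, then $v\in w+k^2M_t(w)$ and $|M_t(v)|\ge k^{-p}|M_t(w)|$. Apply Fubini's theorem. ∎

### D Expansion of Nearly Stationary Points

**Proposition 1.** *Let $\varepsilon_j\in(0,1]$ tend to zero and let $\kappa>0$. There are Borel sets $\mathcal G_j\subset\mathbb B_R$ with $|\mathbb B_R\setminus\mathcal G_j|\le\kappa$ and the following property.*

*Suppose that $v\in V\cap\mathcal G_j$ along a subsequence, and that $\theta^*=\nabla\varphi(v)$ is interior to $U$. Then $H=\nabla^2\varphi(v)$ exists. Suppose further that, along this subsequence, $\theta_j,\xi_j,\eta_j$ satisfy:*

1. *$D(\theta_j,v)=O(\varepsilon_j^2)$;*
2. *$\beta_j=(\xi_j-\eta_j-v)/\varepsilon_j$ is bounded;*
3. *for each $C$, uniformly over $\theta$ with $D(\theta,v)\le C\varepsilon_j^2$,*
$$g(\theta)\ge g(\theta_j)+\xi_j\cdot(\theta-\theta_j)-o(\varepsilon_j^2),\qquad h(\theta)\ge h(\theta_j)+\eta_j\cdot(\theta-\theta_j)-o(\varepsilon_j^2).$$

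*Then $\theta_j-\theta^*=\varepsilon_jH\beta_j+o(\varepsilon_j)$ along the subsequence.*

*Proof.* **Step 0: the sets $\mathcal G_j$.** Define the face
$$\mathcal F(w)=\{w':\nabla\varphi(w')=\nabla\varphi(w)\}=\partial K(\nabla\varphi(w)).$$
It is compact and convex, and $\varphi$ is affine on it. The map $\mathcal F$ is upper semicontinuous, hence Borel for the Hausdorff metric.

The theorems of Rademacher, Egorov and Lusin give closed sets $\Lambda_k$, $k\ge1$, with $|\mathbb R^p\setminus\Lambda_k|\le\kappa2^{-k-2}k^{-3p-1}$ and two properties. The second-order Taylor expansion of $\varphi$ holds locally uniformly at points of $\Lambda_k$. The restrictions to $\Lambda_k$ of $\nabla^2\varphi$, $\mathcal F$, $\dim\mathcal F$ and the indicator of $V$ are continuous.

Let $\mathcal G_j$ consist of the $v\in\mathbb B_R$ such that, for every $k$:

- $v\in\Lambda_k$;
- $|N_{k,\varepsilon_j^2}(v)\setminus\Lambda_k|\le|M_{\varepsilon_j^2}(v)|/k$;
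- $v$ avoids the exceptional set of Lemma 3 for $t=k\varepsilon_j^2$ and measure $\kappa2^{-k-1}$.

Lemma 4 and Markov's inequality give $|\mathbb B_R\setminus\mathcal G_j|\le\kappa$.

Fix $v$ and sequences as in the statement. It suffices to show that every subsequence has a further subsequence on which the conclusion holds.

**Step 1: rescaling.** By John's theorem there are invertible matrices $S_j$ with $S_j\mathbb B_1\subset M_{\varepsilon_j^2}(v)\subset S_j\mathbb B_{\sqrt p}$. Both $S_j$ and $J_j=\varepsilon_jS_j^{-1}$ are bounded. The third property of $\mathcal G_j$ gives
$$D(\theta,v),\ D(\theta,w)\le C\varepsilon_j^2\quad\Longrightarrow\quad|S_j^{-1}(w-v)|\le C', \tag{2}$$
where $C'$ depends on $C$ but not on $j,\theta,w$. Put
$$\psi_j(y)=\varepsilon_j^{-2}D(\theta^*,v+S_jy),\qquad \Gamma_j(y)=\varepsilon_j^{-2}D(\theta_j,v+S_jy)=\gamma_j+\psi_j(y)-\vartheta_j\cdot y,$$
where $\gamma_j=\varepsilon_j^{-2}D(\theta_j,v)$ and $\vartheta_j=\varepsilon_j^{-2}S_j^\top(\theta_j-\theta^*)$.

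The convex functions $\psi_j$ are nonnegative, vanish at zero, and are at most one on $\mathbb B_1$. Since $\Gamma_j\ge0$, we get $|\vartheta_j|\le\gamma_j+1$. Pass to a subsequence on which $S_j,J_j,\gamma_j,\vartheta_j,\beta_j$ converge to $S,J,\gamma,\vartheta,\beta$, and $\psi_j$ epi-converges to a closed convex function $\psi$. The convergence is locally uniform on $\Omega=\operatorname{int}\operatorname{dom}\psi$, which contains zero (Rockafellar and Wets 1998, Theorems 7.6 and 7.17). Consequently the gradients $\nabla\psi_j$ are locally bounded on $\Omega$, uniformly in large $j$.

The functions $\Gamma_j$ epi-converge to $\Gamma(y)=\gamma+\psi(y)-\vartheta\cdot y\ge0$, whose sublevel sets are compact by (2). Since $(\theta_j-\theta^*)/\varepsilon_j=J_j^\top\vartheta_j$, we must prove
$$J^\top\vartheta=H\beta. \tag{3}$$

We record two facts. First, $SJ=0$, and the bound
$$\psi_j(y+J_ja)\le\psi_j(y)+\nabla\psi_j(y)\cdot J_ja+|a|^2/(2s)$$
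shows that $\Omega+\operatorname{range}J=\Omega$. Taylor expansion at $v$ then gives $\psi(Ja)=\frac12a\cdot Ha$.

Second, let $Y=\mathcal F(v)-v$. For $y\in\Omega$ we have $D(\theta^*,v+Sy)=0$, so $S\Omega\subset Y$; by epi-convergence the same holds for $y\in\operatorname{dom}\psi$. By (2), $Y\subset\operatorname{range}S$. A linear map is open onto its range, so $S\Omega$ lies in the relative interior $\operatorname{ri}Y$.

**Step 2: regular points.** Call $y\in\Omega$ *regular* if, for some $k$, we have $v+S_jy\in\Lambda_k$ for infinitely many $j$. We claim that almost every $y\in\Omega$ is regular.

Let $\mathcal K\subset\Omega$ be compact, let $y\in\mathcal K$, and put $w=v+S_jy$. The following bounds are uniform over $\mathcal K$ for large $j$. Since $\psi_j$ is bounded near $\mathcal K$, we have $M_{\varepsilon_j^2}(v)\subset CM_{\varepsilon_j^2}(w)$. Also
$$D(\nabla\varphi(w),v)=\varepsilon_j^2\big(\nabla\psi_j(y)\cdot y-\psi_j(y)\big)=O(\varepsilon_j^2). \tag{4}$$
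For $u\in M_{\varepsilon_j^2}(w)$ we have $D(\nabla\varphi(w),w\pm u)\le\varepsilon_j^2$. So (2) gives $M_{\varepsilon_j^2}(w)\subset CM_{\varepsilon_j^2}(v)$.

It follows that $v+S_j\mathcal K\subset N_{k,\varepsilon_j^2}(v)$ for all large $k$ and $j$. The set of $y\in\mathcal K$ with $v+S_jy\notin\Lambda_k$ therefore has measure at most $|\mathbb B_{\sqrt p}|/k$. By Fatou's lemma the irregular points of $\mathcal K$ obey the same bound. Letting $k\to\infty$ proves the claim.

For regular $y$, the limit $v+Sy$ lies in $\Lambda_k$ and in $\mathcal F(v)\subset V$. Along the corresponding indices, $w=v+S_jy$ thus eventually satisfies $\nabla\varphi(w)\in E$ and $\dim\mathcal F(w)=\dim\mathcal F(v)$. Moreover $\mathcal F(w)\to\mathcal F(v)$ and $\nabla^2\varphi(w)\to\nabla^2\varphi(v+Sy)$.

**Step 3: two zeros of $\Gamma$.** Let $\Phi=\{\Gamma=0\}$, a convex set. Choose $q_j\in\partial K_0(\theta_j)$ and put
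$$w_j=q_j+s(\xi_j+\eta_j+\theta_j),\qquad w_j'=\frac{w_j+s(\xi_j-\eta_j)}{1+s}.$$
On each set $\{D(\cdot,v)\le C\varepsilon_j^2\}$, hypothesis 3 gives
$$K(\theta)\ge K(\theta_j)+w_j\cdot(\theta-\theta_j)-o(\varepsilon_j^2). \tag{5}$$
The function $K+sF=K_0+2sg+\frac s2|\cdot|^2$ obeys the same inequality with slope $(1+s)w_j'$. For large $j$ we have $\theta_j\in U$, so $F(\theta_j)\ge K(\theta_j)$. Since $F=K$ on $E$, it follows that on the same sets
$$K(\theta)\ge K(\theta_j)+w_j'\cdot(\theta-\theta_j)-o(\varepsilon_j^2)\qquad\text{if }\theta\in E. \tag{6}$$

Fix $\rho\in(0,1)$ and let $w_j^\rho=(1-\rho)w_j+\rho v$. The concave function
$$I(\theta)=K(\theta_j)+w_j^\rho\cdot(\theta-\theta_j)-K(\theta)$$
vanishes at $\theta_j$ and has supremum $D(\theta_j,w_j^\rho)$. On the convex set $\{D(\cdot,v)\le(\gamma+1)\varepsilon_j^2\}$, which contains $\theta_j$ in its interior for large $j$, (5) gives
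$$I(\theta)\le\rho\big(\gamma_j\varepsilon_j^2-D(\theta,v)\big)+o(\varepsilon_j^2).$$
For large $j$ this is negative on the boundary, so $I$ is negative outside the set by concavity. Hence $D(\theta_j,w_j^\rho)\le(\rho\gamma+o(1))\varepsilon_j^2$.

Taking $\rho=\frac12$ and using (2), we see that $S_j^{-1}(w_j-v)$ is bounded. Pass to a subsequence on which it converges to $y_0$, and apply Step 2 to this final subsequence. Epi-convergence gives $\Gamma((1-\rho)y_0)\le\rho\gamma$ for every $\rho$. By lower semicontinuity, $y_0\in\Phi$.

Next, $S_j^{-1}(w_j'-v)$ converges to
$$y_1=\frac{y_0+sJ\beta}{1+s},$$
which lies in $\Omega$ because $J\beta$ does. Let $y$ be regular and near $y_1$. Put $w=v+S_jy$ and $\theta=\nabla\varphi(w)$. By (4) and Step 2, inequality (6) applies along the indices of $y$, and gives
$$D(\theta_j,w)=K(\theta_j)-K(\theta)+w\cdot(\theta-\theta_j)\le(w-w_j')\cdot(\theta-\theta_j)+o(\varepsilon_j^2).$$
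The vector $\varepsilon_j^{-2}S_j^\top(\theta-\theta_j)=\nabla\psi_j(y)-\vartheta_j$ is bounded uniformly near $y_1$. Thus $\Gamma(y)\le C|y-y_1|$. Regular points are dense, so $y_1\in\Phi\cap\Omega$.

**Step 4: $S\Phi=Y$.** The inclusion $S\Phi\subset Y$ was shown in Step 1. Fix $u\in Y$. Since $Sy_1\in\operatorname{ri}Y$, there is $c>0$ such that $Sy-c(u-Sy)\in\operatorname{ri}Y$ for all $y$ near $y_1$.

Take such a $y$ that is regular, and work along its indices. Put $x_j=v+S_jy$ and choose $x_j^+\in\mathcal F(x_j)$ tending to $v+u$. The point $x_j^-=x_j-c(x_j^+-x_j)$ lies in the affine hull of $\mathcal F(x_j)$ and tends to a point of $\operatorname{ri}\mathcal F(v)$. It therefore lies in $\mathcal F(x_j)$ eventually. To see this, surround its limit by a simplex of full dimension in $\mathcal F(v)$, and approximate the vertices in $\mathcal F(x_j)$, which has the same dimension.

The function $D(\theta_j,\cdot)$ is affine and nonnegative on $\mathcal F(x_j)$, and $x_j=(x_j^-+cx_j^+)/(1+c)$. Hence
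$$D(\theta_j,x_j^+)\le(1+1/c)\,D(\theta_j,x_j).$$
By (2), $S_j^{-1}(x_j^+-v)$ has a limit point $\tilde y$. It satisfies $S\tilde y=u$ and $\Gamma(\tilde y)\le(1+1/c)\Gamma(y)$. Let $y\to y_1$. Compactness of the sublevel sets of $\Gamma$ gives a point of $\Phi$ whose image is $u$.

**Step 5: conclusion.** Fix $a\in\mathbb R^p$. The function
$$\Delta(y)=\psi(y+Ja)+\psi(y-Ja)-2\psi(y)$$
is continuous on $\Omega$. At regular points it equals $a\cdot\nabla^2\varphi(v+Sy)a$, by the uniform Taylor expansion on $\Lambda_k$.

Let $\Omega_0=\Omega\cap\ker S$. For $u\in\Omega_0$, we get $\Delta(y+u)=\Delta(y)$ for almost all $y$ near zero. By continuity, $\Delta(u)=\Delta(0)=a\cdot Ha$. This holds for every multiple of $a$, and $\Omega_0$ is invariant under translation by $\operatorname{range}J$. Therefore, for some function $l_a$,
$$\psi(y+tJa)=\psi(y)+t\,l_a(y)+\tfrac12t^2a\cdot Ha\qquad(y\in\Omega_0,\ t\in\mathbb R).$$
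The left side is convex in $y$. Subtracting the last term, dividing by $|t|$ and letting $t\to\pm\infty$ shows that both $l_a$ and $-l_a$ are convex. So $l_a$ is affine on $\Omega_0$. The formula for $\psi$ on $\operatorname{range}J$ gives $l_a(J\beta)=a\cdot H\beta$.

By Step 4, $0\in\operatorname{ri}Y=S(\operatorname{ri}\Phi)$, so there is $\bar y\in\operatorname{ri}\Phi\cap\ker S$. Since $\Phi$ meets $\Omega$, we have $\operatorname{ri}\Phi\subset\Omega$. By Step 3, $J\beta$ lies in the affine hull of $\Phi$. An initial piece of the segment from $\bar y$ to $J\beta$ thus lies in $\Phi\cap\Omega_0$.

On this piece $\Gamma$ is minimal, so its derivative in the direction $Ja$ vanishes. That is, $l_a=\vartheta\cdot Ja$ there. Since $l_a$ is affine, the equality extends to $J\beta$. Hence $a\cdot H\beta=a\cdot J^\top\vartheta$ for all $a$, which is (3). ∎

### E Proofs of the Consistency Results

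**Proof of Theorem 1.** Put $\varepsilon=n^{-1/2}$ and $v=\lambda A$.

*Localization.* For each ball $U$ with rational center and radius, take a decomposition from Assumption 1 that is valid on a neighborhood of $U$. Put $g=Pg_z+\frac\lambda2|\cdot|^2$ and $h=Ph_z$. Then $L(\theta)=F(\theta)-v\cdot\theta+\text{const}$ on $U$.

Let $R$ and $1/s$ range over the positive integers. By Lemma 2, the countably many events
$$\{\theta^*\text{ is interior to }U\text{ and minimizes }L\text{ on }U,\ \ v\in V\cap\mathbb B_R\}$$
cover a set of probability one. It suffices to work on one of them. There $\theta^*=\nabla\varphi(v)$ by (1). The bounds below are obtained conditionally on $(A,\theta^*)$, and the resulting $O_P$ and $o_P$ statements then hold unconditionally.

*Tangential derivatives.* Almost surely $H=\nabla^2\varphi(v)$ exists. Let $T$ be its range. Uniformly over $\theta$ with $D(\theta,v)\le C\varepsilon^2$,
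$$|\theta-\theta^*|=O(\varepsilon),\qquad\operatorname{dist}(\theta-\theta^*,T)=o(\varepsilon). \tag{7}$$
The first bound is strong convexity. For the second, take $a\in\ker H$. The inequality $D(\theta,v+\varepsilon a)\ge0$ gives $a\cdot(\theta-\theta^*)\le(C+o(1))\varepsilon$, and $a$ can be arbitrarily long.

Let $f$ be a fixed locally Lipschitz function. For almost every $v$, the function $f\circ\nabla\varphi$ is differentiable at $v$. Since $\nabla\varphi(v+a)=\theta^*+Ha+o(|a|)$, there is then a vector $\nabla_Tf\in T$ with
$$f(\theta^*+u)=f(\theta^*)+\nabla_Tf\cdot u+o(|u|),\qquad u\in T.$$
By Fubini's theorem, almost surely this holds for $m$, and for $g_z$ and $h_z$ for $P$-almost every $z$. The vectors $\nabla_Tg_z$ and $\nabla_Th_z$ are measurable and bounded in $z$. We set them to zero where they are undefined.

*Sampling error.* For $f_z=g_z$ or $h_z$, put $W_f(\theta)=(P_b-P)\big(f_z(\theta)-f_z(\theta^*)\big)$. By Hoeffding's inequality, the empirical process of this Lipschitz class has sub-Gaussian increments of scale $C\varepsilon|\theta-\theta'|$ under any distribution. Apply the entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8) to $P_0-P$, and conditionally to $P_b-P_0$. For $r>0$ and $0<\rho\le1$,
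$$\mathbb E\sup_{\substack{\theta,\theta'\in\theta^*+\mathbb B_r\\|\theta-\theta'|\le\rho r}}|W_f(\theta)-W_f(\theta')|\le C\varepsilon r\rho\sqrt{\log(e/\rho)}. \tag{8}$$
Summing over dyadic shells, as in Kim and Pollard (1990), gives
$$\sup_\theta\frac{|W_f(\theta)|}{\varepsilon^{1/2}(\varepsilon+|\theta-\theta^*|)^{3/2}}=O_P(1).$$
By Young's inequality, $|W_f(\theta)|\le\frac s8|\theta-\theta^*|^2+O_P(\varepsilon^2)$ uniformly. Let $\mathcal E(\theta)=L(\theta)-L(\theta^*)$. Using (1), we obtain, uniformly on $U$,
$$\tfrac12\mathcal E(\theta)-O_P(\varepsilon^2)\le L_b(\theta)-L_b(\theta^*)\le\tfrac32\mathcal E(\theta)+O_P(\varepsilon^2). \tag{9}$$

Let $X_f=(P_b-P)\nabla_Tf_z$, which is $O_P(\varepsilon)$. For fixed $u\in T$, the second moment of $W_f(\theta^*+\varepsilon u)-\varepsilon X_f\cdot u$ is $o(\varepsilon^4)$ by dominated convergence. A finite net, together with (7) and (8), then gives for each $C$
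$$\sup_{D(\theta,v)\le C\varepsilon^2}|W_f(\theta)-X_f\cdot(\theta-\theta^*)|=o_P(\varepsilon^2). \tag{10}$$

*The chain stays near the minimum.* By (C1) and (9), $\mathcal E(\theta_0)=O_P(\varepsilon^2)$. Suppose that $\theta_{b-1}\in U$ with probability tending to one and $\mathcal E(\theta_{b-1})=O_P(\varepsilon^2)$.

By (C2) and (9), $\mathcal E=O_P(\varepsilon^2)$ uniformly over those iterates of refit $b$ that lie in $U$. By (1), these iterates are within $O_P(\varepsilon)$ of the interior point $\theta^*$. The steps are $o_P(1)$, so with probability tending to one no iterate leaves $U$. By induction and (1),
$$D(\theta_b,v)=O_P(\varepsilon^2),\qquad b=0,\dots,B. \tag{11}$$

*Stationarity.* Put $\tilde g=P_bg_z+\frac\lambda2|\cdot|^2$ and $\tilde h=P_bh_z$. Near $U$, the Clarke subdifferential of $L_b$ is contained in $\partial\tilde g-\partial\tilde h-v$. A subgradient of either convex function at distance $\delta\le1$ from $\theta_b\in U$ satisfies the subgradient inequality at $\theta_b$ up to an additive error $O(\delta)$. Convex combinations preserve this property.

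So (C3) gives vectors $\tilde\xi,\tilde\eta$ that satisfy the subgradient inequalities for $\tilde g,\tilde h$ at $\theta_b$ up to $o_P(\varepsilon^2)$, with $\tilde\xi-\tilde\eta-v=o_P(\varepsilon)$. By (10) and (11), the vectors $\xi=\tilde\xi-X_g$ and $\eta=\tilde\eta-X_h$ satisfy hypothesis 3 of Proposition 1 with errors $o_P(\varepsilon^2)$. They also satisfy $\xi-\eta-v=-(X_g-X_h)+o_P(\varepsilon)$.

*Applying Proposition 1.* We claim that
$$\theta_b-\theta^*=-H(X_g-X_h)+o_P(\varepsilon). \tag{12}$$
Otherwise there are $c>0$ and a sequence of sample sizes at which the remainder exceeds $c\varepsilon$ in norm with probability at least $c$. Pass to a subsequence on which all the $o_P$ statements above hold almost surely, for all integers $C$.

Choose $C_0$ so that $D(\theta_b,v)\le C_0\varepsilon^2$ and $|X_g-X_h|\le C_0\varepsilon$, except with probability $c/4$. Since $v$ has a density, we can choose $\kappa$ so that $\Pr(v\in\mathbb B_R\setminus\mathcal G_j)\le c/4$ for all $j$.

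At each large index, with probability at least $c/2$, the remainder exceeds $c\varepsilon$, both bounds hold, and $v\in\mathcal G_j$. With probability at least $c/2$ this happens infinitely often. Almost any such outcome contradicts Proposition 1, which proves (12).

Finally, $H(X_g-X_h)$ lies in $T$ and is $O_P(\varepsilon)$. Since $m$ is locally Lipschitz and differentiable along $T$, the theorem follows. The function $\iota$ is the centered version of
$$z\mapsto-\nabla_Tm\cdot H(\nabla_Tg_z-\nabla_Th_z).\qquad∎$$

**Proof of Theorem 2.** Condition on $(A,\theta^*)$. The central limit theorem applies to $\sqrt nP_0\iota$. Given the sample, it applies to the independent variables $\sqrt n(P_b-P_0)\iota$, $b\ge1$, whose variances tend to $\sigma^2$. By Theorem 1, the vector
$$\sqrt n\,\big(m(\theta^*)-m(\theta_0),\ m(\theta_1)-m(\theta_0),\dots,m(\theta_B)-m(\theta_0)\big)$$
is asymptotically distributed as $B+1$ independent $N(0,\sigma^2)$ variables. The remainders are also negligible conditionally, in probability, by Markov's inequality.

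When $\sigma>0$, Pólya's theorem gives the first claim. The rank of the first coordinate is asymptotically uniform on $\{1,\dots,B+1\}$, which gives the second. When $\sigma=0$, every $m(\theta_b)-m(\theta^*)$ is $o_P(n^{-1/2})$. ∎

**Proof of Corollary 1.** Since $\ell\ge0$, the minimizers of $L$ and $L_0$ and all iterates lie in a ball whose radius depends on $A$ and $B$ but not on $n$. The objectives are uniformly Lipschitz near that ball. Lemma 2 and (1) give almost sure uniqueness of $\theta^*$. By (8), $L_0-L_0(\theta^*)$ converges to $L-L(\theta^*)$ uniformly on the ball, in probability. So $\theta_0$ satisfies (C1), and as a minimizer it satisfies (C3). The refits satisfy (C2) and (C3) by construction.

By (9) and the induction following (10), the total decrease of $L_b$ during a refit is $O_P(1/n)$. Each step decreases it by at least $\delta\tau/4$, so there are $O_P(\sqrt n\log^2n)$ steps. Each call of the routine has conditional expected cost $O(\tau^{-2})=O(n\log^2n)$. Markov's inequality gives the bound. ∎

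### F Proof of Theorem 3

*Construction.* Start with the interval $[0,1]$ and $\rho_0=d_0=a_0=1$. At stage $k$, divide each current interval into $M_k\ge2$ equal cells, and put
$$r_k=\rho_{k-1}/M_k,\qquad d_k=d_{k-1}/M_k,\qquad n_k=\lceil k^2/r_k^2\rceil .$$
We have $n_kr_kd_k\le(k^2+1)d_{k-1}/\rho_{k-1}$, whatever the value of $M_k$. So we can choose $M_k$ large enough that $\omega_{n_k}\ge8n_kr_kd_k+1$. Put
$$e_k=\min\{\tau_{n_k},\,n_k^{-1/2},\,\sqrt{a_{k-1}}\},\qquad a_k=(2^{-k}e_k/100)^2,\qquad\rho_k=\min\{r_k/3,\,a_k/16\}.$$
Keep the centered interval of length $\rho_k$ in each cell. By induction, $\rho_k\le r_k\le d_k$.

Let $\mathcal C$ be the resulting Cantor set, and let $\mu$ give mass $d_k$ to each stage-$k$ interval. For such an interval $I$ define
$$c_I(y)=\tfrac12\int_I|y-u|\,\mu(du),\qquad c=c_{[0,1]} .$$
The functions $c_I$ and $c-c_I$ are convex and $C^1$. The slopes of $c_I$ at the left and right ends of $I$ are $-d_k/2$ and $d_k/2$.

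Let $S(y,x)$ be the supremum of zero and all the functions
$$a_k-(x-x')^2-8c_I(y),\qquad k\ge1,\quad I\text{ of stage }k,\quad x'\in e_k\mathbb Z. \tag{13}$$
Then $0\le S\le1$, and $S+x^2+8c$ is a supremum of convex functions. Hence
$$\ell((y,x),z)=c(y)-S(y,x)-zx,\qquad z\in\{-1,1\},$$
satisfies Assumption 1. Take $P$ uniform, $\lambda=1$ and $m(y,x)=y+x$.

Let $\mathcal X=\{x:\operatorname{dist}(x,e_k\mathbb Z)\ge3\sqrt{a_k}\text{ for all }k\}$. The set $\mathcal X\cap[0,1]$ has positive measure. So does $\{y+c'(y):y\in\mathcal C\}$, because $y+c'(y)$ maps $[0,1]$ onto an interval of length two and preserves the lengths of the gaps. Draw $A_1$ uniformly from the latter set, and $A_2$ independently and uniformly from the former.

*The minimizers.* Put $u(y)=c(y)+\frac12(y-A_1)^2$. Its minimizer $y^*$ lies in $\mathcal C$. With $x_b=A_2+P_bz$,
$$L_b(y,x)=u(y)+\tfrac12(x-x_b)^2-S(y,x)+\text{const}.$$
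If $x_b\in\mathcal X$, then $S(y,x)\le\frac14(x-x_b)^2$, so $(y^*,x_b)$ is the unique minimizer. Likewise $\theta^*=(y^*,A_2)$. Continuity of translation in $L^1$ gives $\Pr(x_b\in\mathcal X)\to1$. Thus $m(\theta_0)-m(\theta^*)=P_0z$ with probability tending to one, and $\sigma=1$.

*The refits.* Use global minimizers unless $n=n_k$ and all $x_b$ lie in $\mathcal X$. In that case, let $I$ be a stage-$k$ interval whose cell is adjacent to the cell of $y^*$. On $I$ we have
$$r_k/2\le|y-y^*|\le2r_k,\qquad|u'(y)|\le2d_k+2r_k\le4d_k .$$
By the intermediate value theorem, $u'+8c_I'$ vanishes at some $y'\in I$. Let $x_b'$ be a point of $e_k\mathbb Z$ nearest to $x_b$, and set $\theta_b=(y',x_b')$.

Near $\theta_b$, the function $S$ equals the term of (13) indexed by $(k,I,x_b')$. Indeed, at $\theta_b$:

- this term is at least $a_k-4d_k\rho_k\ge3a_k/4$;
- terms of later stages are at most $a_k/2$;
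- terms of earlier stages are negative, since $x_b\in\mathcal X$ and $e_k\le\sqrt{a_{k-1}}$;
- other terms of stage $k$ are smaller by a fixed margin, since $c_{I'}(y')\ge d_kr_k/3>c_I(y')$ for $I'\ne I$ and other grid points are at distance at least $e_k$.

So $L_b$ is $C^1$ near $\theta_b$, with gradient $(0,x_b'-x_b)$ at that point. Its norm is at most $e_k\le\tau_n$. Furthermore,
$$L_b(\theta_b)-\min L_b\le8r_kd_k+e_k^2/2\le\omega_n/n .$$
All fits converge to $\theta^*$ in probability, so their successive distances are $o_P(1)$.

However, for every $b\ge1$,
$$m(\theta_b)-m(\theta^*)=(y'-y^*)+O_P(n^{-1/2}).$$
The first term is the same for all $b$, and $\sqrt{n_k}\,|y'-y^*|\ge k/2$. With probability tending to one, all replicates therefore lie on the same side of $m(\theta^*)$. ∎
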